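\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact recovery of fixed-rank matrices: a sharp computational threshold for two-order restricted isometry under randomized Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex surrogates of the rank are meant to recover matrices that the nuclear norm misses. We study how much any efficient method can gain under restricted isometry conditions when the rank $T$ is fixed. Let $\alpha_s$ and $\beta_s$ be the lower and upper restricted isometry bounds of order $s$. For all fixed $T$ and $K$, the critical value of $\beta_K/\alpha_{2T+K}$ is $1+(\sqrt K+\sqrt{T+K})^2/T$. Below it, every matrix of rank $T$ is recovered by the nuclear norm, and by the fraction function with any parameter. Above it, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm succeeds on all noiseless instances. Under the same hypothesis, rank-one matrices cannot be recovered in polynomial time under the condition $\delta_2\le 3/4$, even on instances where the fraction function with parameter $6$ has the true matrix as its unique global minimizer.
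\end{abstract}

\section{Introduction}

Affine matrix rank minimization asks for a solution of least rank to a linear system:
\begin{equation}
(\mathrm{AMRM})\qquad \min_{X\in\R^{m\times n}}\ \rank(X)\quad \text{s.t.}\quad \A(X)=b,
\end{equation}
where $\A:\R^{m\times n}\to\R^d$ is linear. It arises in system identification, Euclidean embedding and collaborative filtering, and it is NP-hard \cite{RFP}. Its standard convex relaxation is
\begin{equation}
(\mathrm{NAMRM})\qquad \min_{X\in\R^{m\times n}}\ \|X\|_*\quad \text{s.t.}\quad \A(X)=b .
\end{equation}
Let $\alpha_s$ and $\beta_s$ be the minimum and maximum of $\|\A(X)\|_2^2$ over matrices with $\rank(X)\le s$ and $\|X\|_F=1$, and let $\delta_s=\max(1-\alpha_s,\beta_s-1)$. Cai and Zhang \cite{CZ} proved that (NAMRM) recovers all matrices of rank $T$ if $s\ge 4T/3$ and $\delta_s<\sqrt{1-T/s}$. For large $T$ this bound is sharp for the nuclear norm. Zhang \cite{Z} obtained the same bound for global minima of the rank-restricted matrix LASSO, and McRae and Zhang \cite{MZ} determined when the factored problem has a benign landscape. The sharpness in these results concerns particular formulations, and leaves room for better ones.

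Cui, Peng and Li \cite{CPL} proposed to use the fraction function $\rho_a(t)=at/(at+1)$, $a>0$:
\begin{equation}
(\mathrm{TrAMRM})\qquad \min_{X\in\R^{m\times n}}\ P_a(X)=\sum_i\rho_a(\sigma_i(X))\quad \text{s.t.}\quad \A(X)=b .
\end{equation}
Their Theorem 3 asserts exact recovery, for $a$ in an interval $(1,a^*)$, when $(1+\delta_K)/(1-\delta_{2T+K})<K/(2T)$. Their argument compares an upper bound of order $K$ with a lower bound of order $2T+K$, and they compute with a DC algorithm. This leads to a question. How large can $\beta_K/\alpha_{2T+K}$ be before every efficient algorithm fails, whatever surrogate it uses?

In this paper we answer the question for each fixed rank, assuming randomized Gap-ETH. Put
\begin{equation}
\kappa^*(T,K,J)=1+\frac{(\sqrt K+\sqrt J)^2}{T}.
\end{equation}
If $J\ge K$ and $\beta_K/\alpha_{T+J}<\kappa^*$, then both relaxations are exact (Theorem \ref{th:pos}). Our main result is the converse (Theorem \ref{th:main}): under the hypothesis, if $J\ge T$ and $\kappa>\kappa^*$, no polynomial-time algorithm succeeds on all instances with $\beta_K/\alpha_{T+J}\le\kappa$. The orders used in \cite{CPL} correspond to $J=T+K$. The same theorem gives hardness under $\delta_{2T}\le\delta$ for each $\delta>(7+4\sqrt2)/17\approx0.7445$, already for $T=1$.

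The closest earlier lower bounds concern sparse vectors. Certifying restricted isometry is NP-hard \cite{BDMS,TP}, but this says nothing about recovery when the property is promised. Zhang, Wainwright and Jordan \cite{ZWJ} treated ill-conditioned regression. Lin, Mirrokni and Woodruff \cite{LMW} proved, under a small-set expansion hypothesis, that the sparsity of an efficiently computed least-squares solution must grow almost linearly with the restricted condition number. Average-case lower bounds were derived from negatively spiked sparse PCA in \cite{BDT,KKMR}. In all these results the sparsity grows, as it must, since vectors of fixed sparsity are found by enumeration. Hence diagonal embeddings of such instances cannot give a lower bound at fixed rank.

Our reduction hides a rank-one negative spike in a positive semidefinite quadratic form. A Boolean assignment is encoded as a tensor product of small vectors. Local tests damp all rank-one matrices, except for their components that differ from the correct one in few factors. We then draw random Pauli measurements, enough of them to be isometric on these components. They are still so few that, with subexponentially small probability, they all vanish on the correct matrix. On this event the right-hand side is known without knowing the assignment.

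Several ingredients come from earlier work: isolation by hashing \cite{VV}, separable tests on unentangled witnesses \cite{ABDFS,HM}, Liu's estimate for Pauli measurements \cite{Liu}, and the observation that random Walsh--Hadamard rows may miss a subspace \cite{BLLMR}.

Section \ref{s2} collects notation and tools. Section \ref{s3} proves the recovery results, and Section \ref{s4} proves the lower bound. Section \ref{s5} lists numerical values, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

\subsection{Some notions}

Inputs are rational, running time is measured in their bit length, and randomized algorithms succeed with probability at least $2/3$. We use Gap-ETH \cite{Din,MR} in the following form. The bound on occurrences loses no generality, by the linear-size reduction of \cite{PY}.

\begin{definition}
\emph{Randomized Gap-ETH} states that there are $c_0,\epsilon_0,C_0>0$ with the following property. Consider 3-CNF formulas in $\nu$ variables, each occurring in at most $C_0$ clauses. No randomized algorithm running in time $O(2^{c_0\nu})$ distinguishes satisfiable formulas from those for which every assignment violates more than $\epsilon_0\nu$ clauses.
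\end{definition}

We identify $\mathbb{C}^{n\times n}$ with $\mathbb{C}^n\otimes\mathbb{C}^n$ by $uv^\top=u\otimes v$, and call the two factors the left and right sides. For a real matrix $A$, let $[A]$ be the operator $X\mapsto\tr(A^\top X)A$. For a Hermitian operator $E$ on matrices, write
\[
\langle E\rangle_X=\langle X,EX\rangle,\qquad h(E)=\max_{\|u\|=\|v\|=1}|\langle E\rangle_{u\otimes v}|,
\]
where $u$ and $v$ are complex. An operator is \emph{separable} if it is a sum of operators $A\otimes B$ with $A,B\succeq0$ acting on the two sides. If $E$ and $M$ act on matrices over spaces $\mathcal H_1$ and $\mathcal H_2$, then $E\boxtimes M$ denotes their tensor product, acting on matrices over $\mathcal H_1\otimes\mathcal H_2$. The product $\boxtimes$ preserves separability. Hamming weight is denoted by $|z|$.

\subsection{Some useful results}

\begin{lemma}[see \cite{Fou}]\label{mirsky}
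If $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then
\[
\sum_i|f(\sigma_i(X))-f(\sigma_i(Y))|\le\sum_if(\sigma_i(X-Y)).
\]
\end{lemma}

\begin{lemma}\label{sep}
Let $E$ be Hermitian.
\begin{enumerate}
\item[(1)] $I-cE$ is separable for all sufficiently small $c>0$.
\item[(2)] $|\langle E\rangle_X|\le2h(E)\|X\|_*^2$ for all $X$.
\item[(3)] If $M$ is separable and $U,V\in\mathcal H_1\otimes\mathcal H_2$, then
$\langle E\boxtimes M\rangle_{U\otimes V}=\sum_j\langle E\rangle_{U_j\otimes V_j}$,
where $U_j,V_j$ are contractions of $U,V$ with vectors of $\mathcal H_2$ depending only on $M$. In particular,
\[
|\langle E\boxtimes M\rangle_{U\otimes V}|\le h(E)\langle I\boxtimes M\rangle_{U\otimes V}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The operator $E$ is a real combination of products $A\otimes B$ of Hermitian contractions, and
\[
2(I\pm A\otimes B)=(I+A)\otimes(I\pm B)+(I-A)\otimes(I\mp B).
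\]
(2) For unit vectors, Hermitian symmetry gives $|\langle u\otimes v,E(u'\otimes v)\rangle|\le h(E)$. The norm of an operator is at most twice its numerical radius, so $|\langle u\otimes v,E(u'\otimes v')\rangle|\le2h(E)$. Now insert the SVD of $X$.

(3) Write $M=\sum_jf_jf_j^*\otimes g_jg_j^*$, and contract $U$ with $f_j$ and $V$ with $g_j$.
\end{proof}

\begin{lemma}[see {\cite[Lemma 3.1]{Liu}}]\label{liu}
Let $A_1,\dots,A_q$ be real $n\times n$ matrices of operator norm at most $1$, and let $\epsilon_j$ be independent uniform signs. With an absolute constant $C$,
\[
\E\, h\Big(\sum_j\epsilon_j[A_j]\Big)\le C\log^3(n+q)\,h\Big(\sum_j[A_j]\Big)^{1/2}.
\]
\end{lemma}

This is the rank-one case of Liu's lemma. Its restriction $q\le n^2$ is removed by padding with zeros.

\begin{corollary}\label{sample}
Let $A_j$, $j\in\mathcal J$, be real $n\times n$ matrices of operator norm at most $1$, with $\pi\sum_j[A_j]\preceq R\,I$. Let $\Omega$ contain each $j$ independently with probability $\pi$. Then
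\[
\E\, h\Big(\frac1R\sum_j(1_{j\in\Omega}-\pi)[A_j]\Big)\le\Lambda+\Lambda^2,\qquad
\Lambda=\frac{2C\log^3(200+n+\pi|\mathcal J|)}{\sqrt R}.
\]
\end{corollary}

\begin{proof}
Call the left side $\Delta$. Symmetrize, apply Lemma \ref{liu} conditionally on $\Omega$, and use the Cauchy--Schwarz inequality and the concavity of $\log^6$ on $[200,\infty)$. This gives $\Delta\le\Lambda\sqrt{\Delta+1}$, and the claim follows.
\end{proof}

\begin{lemma}[see \cite{CRVW}]\label{code}
For each $\eta>0$ there are $w_0$ and $\zeta\in(0,1/2)$ such that, for all large $\nu$, one can construct in polynomial time a matrix $H$ over $\F_2$ with the following properties. It has $\nu$ columns and at most $\eta\nu$ rows, all rows and columns have weight at most $w_0$, and $|Hz|\ge|z|/2$ whenever $|z|\le\zeta\nu$.
\end{lemma}

Here $H$ is the incidence matrix of a constant-degree lossless expander, with right vertices of large degree split. The inequality counts unique neighbors.

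\section{The equivalence of the problems (TrAMRM) and (AMRM)}\label{s3}

We give two sufficient conditions for exactness. The proof of the first adapts the sparse decomposition method of \cite{CZ} to two orders.

\begin{theorem}\label{th:pos}
Let $J\ge K\ge1$ and $\beta_K<\kappa^*(T,K,J)\,\alpha_{T+J}$. If $b=\A(X_0)$ and $\rank(X_0)\le T$, then $X_0$ is the unique solution of (AMRM), of (NAMRM), and of (TrAMRM) for every $a>0$. Moreover, every feasible $X$ satisfies
\begin{equation}\label{sharp}
\|X\|_*-\|X_0\|_*\ge\frac{1-\vartheta}{1+\vartheta}\|X-X_0\|_*,\qquad
\vartheta=\sqrt{\frac{\beta_K/\alpha_{T+J}-1}{\kappa^*-1}}<1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $0\ne H\in\ker\A$ have SVD $H=\sum_i\sigma_iE_i$ with $E_i=u_iv_i^\top$. We first show that
\begin{equation}\label{nsp}
\sum_{i\le T}\sigma_i\le\vartheta\sum_{i>T}\sigma_i .
\end{equation}
Since $\alpha_{T+J}>0$, we may normalize $\sum_{i>T}\sigma_i=T$. Let $j<J$ be the number of indices $i>T$ with $\sigma_i>T/J$. Put $H_0=\sum_{i\le T+j}\sigma_iE_i$, $J'=J-j$ and $K'=\min(K,J')$. For $i>T+j$, the numbers $\pi_i=J\sigma_i/T$ lie in $[0,1]$ and have sum at most $J'$. Add dummy indices with $E_i=0$ so that the sum is exactly $J'$.

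By the Schur--Horn theorem there is an orthogonal projection $\Pi$ with diagonal $(\pi_i)$. Its determinantal process $S$ has exactly $J'$ elements, with $\Pr(i\in S)=\pi_i$ and $\Pr(i,i'\in S)=\pi_i\pi_{i'}-\Pi_{ii'}^2$ for $i\ne i'$. Let $S'$ be a uniform $K'$-subset of $S$, and define
\[
H_-=\lambda H_0+\frac1{\sqrt{J'}}\sum_{i\in S}E_i,\qquad
H_+=\frac1{\sqrt{K'}}\sum_{i\in S'}E_i,\qquad
\lambda=\frac{J(\sqrt{J'}+\sqrt{K'})}{TJ'}\ge\frac{\sqrt J+\sqrt K}{T}.
\]
The ranks of $H_-$ and $H_+$ are at most $T+J$ and $K$. Set
\[
y=\frac1{J'}\sum_i\pi_i\A(E_i)=-\frac{J}{TJ'}\A(H_0),\qquad y_i=\A(E_i)-y .
\]
Then $\E\,\A(H_\pm)=\pm\sqrt{K'}\,y$. Since $\sum_i\pi_iy_i=0$, the Schur product theorem gives
\[
\Gamma:=\E\sum_{i\ne i'\in S}\langle y_i,y_{i'}\rangle=-\sum_{i,i'}\Pi_{ii'}^2\langle y_i,y_{i'}\rangle\le0 .
\]
The variances of $\A(H_-)$ and $\A(H_+)$ have the same diagonal terms. Hence
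\[
\E\|\A(H_-)\|_2^2-\E\|\A(H_+)\|_2^2=\frac{\Gamma}{J'}\Big(1-\frac{K'-1}{J'-1}\Big)\le0,
\]
where the difference is zero if $J'=1$. With $\omega=\E\|H_+\|_F^2\le1$, we obtain $\alpha_{T+J}(\lambda^2\|H_0\|_F^2+\omega)\le\beta_K\omega$. As $\|H_0\|_F^2\ge(\sum_{i\le T}\sigma_i)^2/T$, this proves (\ref{nsp}).

By (\ref{nsp}), $\rank(H)>2T$, so (AMRM) has a unique solution. For $f(t)=t$ or $f=\rho_a$, Lemma \ref{mirsky} gives
\[
\sum_if(\sigma_i(X_0+H))-\sum_if(\sigma_i(X_0))\ge\sum_{i>T}f(\sigma_i)-\sum_{i\le T}f(\sigma_i).
\]
The right side is positive by (\ref{nsp}), because $f(t)/t$ is positive and nonincreasing. For $f(t)=t$ this also yields (\ref{sharp}).
\end{proof}

By (\ref{sharp}), if $\beta_K/\alpha_{T+J}$ is bounded by a fixed number below $\kappa^*$, then semidefinite programming approximates $X_0$ to any prescribed accuracy in polynomial time. The global minimizer of (TrAMRM) can remain correct far above this value.

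\begin{theorem}\label{th:large}
Let $\alpha_{2T}>0$, $b=\A(X_0)$ and $\rank(X_0)=T$. If $a\,\sigma_T(X_0)>(T+1)\sqrt{T\beta_1/\alpha_{2T}}$, then $X_0$ is the unique solution of (TrAMRM).
\end{theorem}

\begin{proof}
Let $X$ be feasible with $P_a(X)\le P_a(X_0)<T$. Let $X_T$ be its best approximation of rank $T$, and let $\tau=\|X-X_T\|_*$. From $\A(X_0-X_T)=\A(X-X_T)$ we get $\|X_0-X_T\|_F\le\sqrt{\beta_1/\alpha_{2T}}\,\tau$.

We have $\rho_a(\sigma_{T+1}(X))<T/(T+1)$, so $a\sigma_{T+1}(X)<T$ and $P_a(X-X_T)\ge a\tau/(T+1)$. Concavity gives $\rho_a(s)-\rho_a(t)\le|s-t|/s$ for $s>0$. Since singular values are $1$-Lipschitz in the Frobenius norm,
\[
\frac{a\tau}{T+1}\le P_a(X_0)-P_a(X_T)\le\frac{\sqrt T\,\|X_0-X_T\|_F}{\sigma_T(X_0)}\le\frac{\sqrt{T\beta_1/\alpha_{2T}}}{\sigma_T(X_0)}\,\tau .
\]
Thus $\tau=0$ and $X=X_0$.
\end{proof}

\section{Hardness of solving the problem (AMRM) at fixed rank}\label{s4}

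\begin{theorem}\label{th:main}
Assume randomized Gap-ETH. Fix integers $T,K\ge1$ and $J\ge T$, and a number $\kappa>\kappa^*(T,K,J)$. No randomized polynomial-time algorithm solves the following problem. The input consists of $\A:\R^{n\times n}\to\R^d$ and $b=\A(X_0)$, where
\[
\alpha_{T+J}\ge1,\qquad\beta_K\le\kappa,
\]
and $X_0$ is an orthogonal projection of rank $T$. The output is a matrix $\widehat X$ with $\|\widehat X-X_0\|_F\le\frac13\|X_0\|_F$. This remains true for inputs with $d\le C_1n$, where $C_1$ depends only on $T,K,J,\kappa$.
\end{theorem}

\begin{corollary}\label{cor:delta}
Assume randomized Gap-ETH. Fix $T\ge1$, $s\ge2T$ and
\[
\delta>\delta^*(T,s)=\frac{1+\sqrt{1-T/s}}{3-\sqrt{1-T/s}} .
\]
No randomized polynomial-time algorithm recovers all matrices of rank $T$ under the promise $\delta_s\le\delta$. For $T=1$ and $\delta_2\le3/4$, this holds even on instances where $X_0$ is the unique solution of (TrAMRM) for every $a\ge6$.
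\end{corollary}

\begin{proof}
Take $K=s$ and $J=s-T$. Then $\delta^*=(\kappa^*-1)/(\kappa^*+1)$. Choose $\kappa>\kappa^*$ close to $\kappa^*$, and rescale $\A$ and $b$ by a rational number. In the last case $\sigma_1(X_0)=1$ and $\beta_1/\alpha_2\le7$, so Theorem \ref{th:large} applies.
\end{proof}

The proof of Theorem \ref{th:main} occupies the rest of this section. All parameters are fixed before $\nu$ tends to infinity. They are chosen in the order $\varepsilon,\ell,\eta,w,\gamma,g$.

\subsection{Isolating an assignment}

\begin{definition}
A system $\Psi$ of constraints on $\nu$ Boolean variables is \emph{$(w,\gamma)$-rigid at $z^*$} if:
\begin{enumerate}
\item[(1)] it has at most $(C_0+3)\nu$ constraints, each on at most $w$ variables, and each variable occurs in at most $\log\nu$ of them;
\item[(2)] $z^*$ satisfies all constraints, and every $z$ violates at least $\gamma|z-z^*|$ of them.
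\end{enumerate}
\end{definition}

In such a system every variable occurs, so $|\Psi|\ge\nu/w$.

\begin{lemma}\label{iso}
For each $\eta\in(0,1/10)$ there are $w\ge3$, $\gamma>0$ and a randomized polynomial-time procedure with the following property. Given a satisfiable formula as in Definition 1, it outputs with probability at least $2^{-6\eta\nu}$ a system that is $(w,\gamma)$-rigid at an assignment violating at most $\epsilon_0\nu/2$ clauses of the formula.
\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,\epsilon_0/2]$ so that there are at most $2^{\eta\nu}$ sets of at most $\epsilon\nu$ clauses. Take $H,\zeta,w_0$ from Lemma \ref{code}, and let $w\ge w_0$ be a large odd number. The procedure has three steps.
\begin{enumerate}
\item Delete a uniformly random set of at most $\epsilon\nu$ clauses.
\item Add the equations $Hz=y$, with $y$ uniform.
\item Choose $q$ uniformly in $\{1,\dots,2\nu\}$. Add $q$ equations over $\F_2$, each setting the sum of $w$ independent uniformly chosen variables equal to a uniform bit.
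\end{enumerate}

Let $r=\lceil1/\eta\rceil$, and let $\mathcal Z_j$ be the set of assignments violating at most $j\epsilon\nu/r$ clauses. As $\mathcal Z_0\ne\emptyset$, some $j<r$ has $|\mathcal Z_{j+1}|\le2^{\eta\nu}|\mathcal Z_j|$. Put $q_0=\lceil\log_2|\mathcal Z_{j+1}|+2\eta\nu\rceil$, and fix $z^*\in\mathcal Z_j$. With probability at least $2^{-2\eta\nu-q_0}/(2\nu)$, the deleted clauses are those violated by $z^*$, we have $q=q_0$, and $z^*$ satisfies all added equations. Condition on this event. The variables chosen in step 3 remain independent and uniform.

If $|z-z^*|\le\zeta\nu$, then $z$ violates at least $|z-z^*|/2$ equations of step 2. If $z\notin\mathcal Z_{j+1}$, it violates at least $\epsilon\nu/r$ remaining clauses. Any other $z$ satisfies the equations of step 3 independently, each with probability at most $p=(1+(1-2\zeta)^w)/2$. The probability that it violates at most $\gamma\nu$ of them is at most
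\[
\binom{q_0}{\lfloor\gamma\nu\rfloor}p^{\,q_0-\lfloor\gamma\nu\rfloor}\le2^{-q_0+\eta\nu},
\]
provided $w$ is large and $\gamma\le\min(1/2,\epsilon/r)$ is small. A union bound over $\mathcal Z_{j+1}$ gives failure probability at most $2^{-\eta\nu}$. The number of occurrences of a variable in step 3 is binomial with mean at most $2w$, so the bound on occurrences fails with probability $o(1)$.

Thus the system is rigid at $z^*$ with conditional probability at least $1/2$. These events are disjoint for different $z^*$. Their total probability is at least $|\mathcal Z_j|2^{-2\eta\nu-q_0}/(4\nu)\ge2^{-6\eta\nu}$.
\end{proof}

\subsection{The encoding and its tests}

Let $\Psi$ be $(w,\gamma)$-rigid at $z^*$. By adding unused variables before applying Lemma \ref{iso}, we may assume that $g^2$ divides $\nu$. Split the variables into $B=\nu/g^2$ \emph{blocks}, so that an assignment is a list of matrices $Z_1,\dots,Z_B\in\F_2^{g\times g}$. Encode such a matrix by the unit vector
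\[
x_Z=2^{-g/2}\sum_{p\in\F_2^g}e_{(p,Zp)}\in\R^{4^g}.
\]
For $Z\ne Z'$ we have $0\le\langle x_Z,x_{Z'}\rangle\le1/2$. We use the same formula for larger square matrices. Then $x_{Z_1}\otimes x_{Z_2}$ encodes the block diagonal matrix with blocks $Z_1,Z_2$.

A \emph{register} is a copy of $\R^{4^g}$, complexified when necessary. A \emph{layer} has one register for each block. We take $\ell\ge201$ \emph{target} layers, with tensor product $\mathcal H_1$, and $201w$ \emph{test} layers, with tensor product $\mathcal H_2$. Put
\[
k=\ell+201w,\qquad N=\dim(\mathcal H_1\otimes\mathcal H_2)=2^{2k\nu/g},\qquad
x_*=(x_{Z_1^*}\otimes\dots\otimes x_{Z_B^*})^{\otimes k}.
\]
The number $k$ does not depend on $g$. We choose $g\ge2k/\eta$, so that $N\le2^{\eta\nu}$.

Let $\mathcal S$ be the tensor product, over the blocks, of the spaces $\operatorname{span}\{x_Z^{\otimes k}:Z\in\F_2^{g\times g}\}$. It contains $x_*$. Its elements are invariant under permutations of the registers of any one block.

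For a constraint $e$, call a block diagonal matrix $Z$ \emph{admissible} if it assigns values satisfying $e$ to the blocks that meet $e$. Put $\hat x_Z=x_Z^{\otimes w}$. Let $\mathcal W_e$ be the span of $\hat x_Z\otimes\hat x_Z$ over admissible $Z$, and let $F_e$ be the orthogonal projection onto $\mathcal W_e^\perp$. The \emph{test} of $e$ is
\[
M_e=I-cF_e .
\]
Only finitely many $F_e$ occur as $\nu$ varies. By Lemma \ref{sep}(1), one rational $c\in(0,1)$ makes all the tests separable.

\begin{lemma}\label{local}
For a complex unit vector $v$, let $Z(v)$ maximize $|\langle\hat x_Z,v\rangle|$ over admissible $Z$. There is a constant $C_2$ such that all unit vectors $u,v$ satisfy
\[
1-|\langle\hat x_{Z(v)},u\rangle|^2\le C_2\big(1-\langle M_e\rangle_{u\otimes v}\big).
\]
\end{lemma}

\begin{proof}
Let $t_Z$ be the $0/1$ vector proportional to $x_Z$. Its entry at the index $0$ is $1$. Hence every $X\in\mathcal W_e$ is symmetric and satisfies $X_{ii}=X_{0i}$. A rank-one element is therefore a multiple of $yy^\top$, where $y$ is a $0/1$ vector with $y_0=1$.

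Elements of $\mathcal W_e$ are also symmetric as tensors of order $2w$. So $y$ is symmetric, and
\[
y(i_1,\dots,i_w)=y(0,i_2,\dots,i_w)\,y(i_1,0,\dots,0).
\]
By induction $y=t^{\otimes w}$, where $t$ is a $0/1$ vector with $t(0)=1$.

A polynomial of degree at most $2w$ that vanishes at all admissible $t_Z$ becomes, after homogenization by $t(0)$, a linear functional vanishing on $\mathcal W_e$. It therefore vanishes at $t$. The equations $\sum_qt(p,q)=1$ and $t(i)t(i')=t(i)t(i+i')$ show that $t=t_Z$ for some matrix $Z$. The entries of $Z$, read as real numbers, are linear functions of $t_Z$. So block diagonality and the constraint $e$ are equations of degree at most $w$, and $Z$ is admissible. Thus the right side in the lemma vanishes only when $u$ and $v$ are multiples of one admissible $\hat x=\hat x_Z$.

Near such a pair we have $Z(v)=Z$. Up to scalars, $u=\hat x+y$ and $v=\hat x+y'$ with $y,y'\perp\hat x$. Suppose $y\hat x^\top+\hat xy'^\top\in\mathcal W_e$. Symmetry gives $y=y'$. The relations $X_{ii}=X_{0i}$ then make $y$ proportional to $\hat x$, so $y=0$. Hence the linear part of $F_e(u\otimes v)$ in $(y,y')$ is injective, which proves the inequality near each zero. Elsewhere it follows by compactness.
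\end{proof}

For a unit vector $U$ on several registers, its \emph{reduced state} on some of them is the partial trace of $UU^*$ over the others.

\begin{lemma}\label{step}
Let $U,V$ be unit vectors on collections of registers containing at least $w$ registers of every block. Suppose that $U$ is invariant under permutations of the registers of each block, and let $\varrho_i$ be its reduced state on one register of block $i$. Apply $M_e$ to any $w$ registers, on each side, of the blocks meeting $e$. Then, for a constant $C_3$,
\[
\sum_{i=1}^B\big(1-\langle x_{Z_i^*},\varrho_ix_{Z_i^*}\rangle\big)\le C_3\sum_{e\in\Psi}r_e,\qquad r_e=1-\langle M_e\rangle_{U\otimes V}.
\]
\end{lemma}

\begin{proof}
The reduced states of $U$ and $V$ on the registers of a test are mixtures of unit vectors $u$ and $v$. Choose $v$ for which the average of $1-\langle M_e\rangle_{u\otimes v}$ over $u$ is at most $r_e$. By Lemma \ref{local}, the admissible matrix $Z^e=Z(v)$ satisfies
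\[
1-\langle x_{Z_i^e},\varrho_ix_{Z_i^e}\rangle\le C_2r_e\qquad\text{for each block $i$ meeting $e$.}
\]
Let $Z_i$ minimize $1-\langle x_Z,\varrho_ix_Z\rangle$. The sum of these minima is at most $wC_2\sum_er_e$.

For $Z\ne Z'$ we have $x_Zx_Z^\top+x_{Z'}x_{Z'}^\top\preceq\frac32I$. Hence $C_2r_e<1/4$ forces $Z_i=Z_i^e$ on all blocks meeting $e$. The assignment $(Z_i)$ therefore violates at most $4C_2\sum_er_e$ constraints. By rigidity, it differs from $z^*$ in at most $(4C_2/\gamma)\sum_er_e$ blocks. We may take $C_3=C_2(w+4/\gamma)$.
\end{proof}

We now combine the tests. Draw a word $\omega$ of $t=\lceil\nu^{0.99}\rceil$ independent letters. Each letter is a uniform constraint with probability $1/2$, and a uniform block otherwise. A word is \emph{light} if every block meets at most $200$ of its letters. A letter meets a given block with probability $O(\log\nu/\nu)$, so
\[
\Pr(\omega\text{ is not light})\le B\cdot O(\nu^{-0.01}\log\nu)^{201}=o(1).
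\]
For a light word, let $M_\omega$ be the product of the tests of its constraint letters, each placed on the first $w$ unused test registers of its blocks. Block letters are ignored here, and serve only in the next proof. Define
\[
M=\E[M_\omega\mid\omega\text{ is light}].
\]
This is a separable operator on matrices over $\mathcal H_2$, with $0\preceq M\preceq I$. It commutes with the exchange of the two sides, and it fixes the test part of $x_*\otimes x_*$.

Each register of block $i$ is the orthogonal sum of the line through $x_{Z_i^*}$ and its complement. We call the complement a \emph{defect}. This splits $\mathcal H_1$ into orthogonal subspaces, indexed by the set of defective registers. Let $\mathcal E$ be the sum of those with fewer than $\ell\nu^{0.02}$ defects, and let $P_{\mathcal E}$ be the projection onto it. Then
\begin{equation}\label{dim}
\log\dim\mathcal E=O(\nu^{0.02}\log\nu).
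\end{equation}

\begin{lemma}\label{damp}
Uniformly over unit vectors $U,V\in\mathcal S$,
\[
\langle I\boxtimes M\rangle_{(I-P_{\mathcal E})U\otimes V}\le\exp(-\Omega(\nu^{0.01})).
\]
The same holds with the two sides exchanged.
\end{lemma}

\begin{proof}
Fix a constant $\lambda>0$ with $\lambda\le B/(C_3|\Psi|)$. To a block letter $i$ attach the operator $I+\lambda(I-x_{Z_i^*}x_{Z_i^*}^\top)$, acting on the first unused target register of that block on the left side. For a light word $\omega$ of any length, let $O_\omega$ be the product of these operators and $M_\omega$.

The operator $O_\omega$ is separable, and enough registers remain for any one further letter. Apply Lemma \ref{sep}(3) to the registers already used. Each resulting vector $U_j$ is still invariant under permutations of the unused registers of a block. By Lemma \ref{step}, the average factor that one more letter contributes on $U_j\otimes V_j$ is at most
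\[
1-\frac1{2|\Psi|}\sum_er_e+\frac{\lambda C_3}{2B}\sum_er_e\le1 .
\]
All terms are nonnegative, so extensions that are not light may be discarded. By induction on the length,
\begin{equation}\label{super}
\E\big[1_{\rm light}\langle O_\omega\rangle_{U\otimes V}\big]\le1 .
\end{equation}

Write $U=\sum_DU_D$ according to the set $D$ of defects in the first target layer. Put
\[
m(\omega,D)=\langle I\boxtimes M_\omega\rangle_{U_D\otimes V}\le\|U_D\|^2,
\]
and let $f(\omega,D)$ be the number of blocks of $D$ that occur as letters. The first occurrence of a block acts on the first layer. Hence
\[
\langle O_\omega\rangle_{U\otimes V}\ge\sum_D(1+\lambda)^{f(\omega,D)}m(\omega,D).
\]
Suppose $|D|\ge\nu^{0.02}$. Until half of $D$ has occurred, each letter is a new block of $D$ with probability at least $|D|/(4B)$. The Chernoff bound gives $\Pr(f<\nu^{0.01}/8)\le\exp(-\nu^{0.01}/32)$. Together with (\ref{super}), this yields
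\[
\E\Big[1_{\rm light}\sum_{|D|\ge\nu^{0.02}}m(\omega,D)\Big]\le(1+\lambda)^{-\nu^{0.01}/8}+\exp(-\nu^{0.01}/32).
\]
By the symmetry of $U$, the same bound holds for every target layer. Outside $\mathcal E$, some target layer has at least $\nu^{0.02}$ defects. Sum over the layers and divide by the probability of a light word.
\end{proof}

\subsection{Measurements that vanish on the solution}

On a register of block $i$, consider the orthonormal basis
\[
x^s=2^{-g/2}\sum_p(-1)^{\xi\cdot p}e_{(p,\,Z_i^*p+q)},\qquad s=(q,\xi)\in\F_2^g\times\F_2^g .
\]
Here $x^0=x_{Z_i^*}$, and the other basis vectors span the defect. We use the same notation for the product basis on several registers. Then $s$ is a binary array with one row for each layer. The space $\mathcal E$ is spanned by such basis vectors.

\begin{lemma}\label{spread}
Let $U=\sum_sU_sx^s\in\mathcal S$ be a unit vector. The sum of $|U_s|^2$ over the nonzero arrays $s$ with prescribed target rows is at most $2^{1-\ell}$.
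\end{lemma}

\begin{proof}
A matrix $G\in GL_k(\F_2)$ permutes the standard basis by taking linear combinations of the indices of the $k$ layers. This permutation fixes every $x_Z^{\otimes k}$, since $x_Z$ is the normalized indicator of a subspace. Hence it fixes $U$. It sends $x^{(q,\xi)}$ to $x^{(Gq,\,G^{-\top}\xi)}$.

A nonzero array has a nonzero column. For uniform $G$, the image of that column is uniform on $\F_2^k\setminus\{0\}$. It has prescribed target entries with probability at most $2^{k-\ell}/(2^k-1)\le2^{1-\ell}$. Averaging over $G$ proves the lemma.
\end{proof}

Let $N_1=\dim\mathcal H_1$. The $N_1^2$ real Pauli matrices on $\mathcal H_1$ are
\[
P\,e_{(p,q)}=(-1)^{\xi_1\cdot p+\xi_2\cdot q}\,e_{(p+y_1,\,q+y_2)} .
\]
They are orthogonal matrices, and the matrices $P/\sqrt{N_1}$ form an orthonormal basis of the matrix space. Let $Z^*$ be the block diagonal matrix of the solution on all target registers. Direct substitution gives
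\begin{equation}\label{pauli}
Px^s=\pm x^{s+s(P)},\qquad s(P)=(y_2+Z^*y_1,\ \xi_1+Z^{*\top}\xi_2).
\end{equation}
Each value of $s(P)$ is taken exactly $N_1$ times.

Put $R=\lceil\sqrt\nu\rceil$. Let $\Omega$ contain each Pauli matrix independently with probability $R/N_1$, and let $S$ be the projection onto $\mathcal S$. Define
\begin{equation}\label{B}
\Phi=\frac1R\sum_{P\in\Omega}[P],\qquad
\mathcal B=(S\otimes S)\big((I-\Phi)\boxtimes M\big)(S\otimes S).
\end{equation}
This construction does not use $z^*$. The operator $\mathcal B$ is rational and symmetric, and its entries have bit length polynomial in $\nu$. Since there are only $2^{o(\nu)}$ words, it is computed in time $N^{O(1)}$, with an absolute exponent. Moreover $\mathcal B\preceq I$, because $\Phi\succeq0$ and $0\preceq M\preceq I$.

\begin{theorem}\label{th:spike}
Let $\Psi$ be $(w,\gamma)$-rigid at $z^*$, and let $W=x_*x_*^\top$. For large $\nu$, with probability at least $\frac12e^{-2R}$,
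\[
\mathcal BW=W\qquad\text{and}\qquad h(\mathcal B-[W])\le2^{3-\ell}.
\]
\end{theorem}

\begin{proof}
With probability $(1-R/N_1)^{N_1}\ge e^{-2R}$, the set $\Omega$ contains no $P$ with $s(P)=0$. Condition on this event. By (\ref{pauli}), $\Phi(x^0\otimes x^0)=0$, so $\mathcal BW=W$.

The remaining selections are still independent. The $N_1$ Pauli matrices with $s(P)=0$ span the matrices that are diagonal in the basis $(x^s)$. Hence the conditional mean of $\Phi$ is $I-\mathcal D$, where
\[
\mathcal D=\sum_s[x^s(x^s)^\top].
\]

We apply Corollary \ref{sample} twice. On $\mathcal H_1$ we have $\Lambda=O(\nu^{3-1/4})$. For the compressions to $\mathcal E$, we discard those that vanish. By (\ref{pauli}), at most $N_1(\dim\mathcal E)^2$ remain, so $\pi|\mathcal J|\le R(\dim\mathcal E)^2$. By (\ref{dim}), now $\Lambda=O(\nu^{0.06-1/4}\log^3\nu)=o(1)$. Markov's inequality shows that, with conditional probability at least $1/2$,
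\begin{equation}\label{two}
h(\Phi)\le\nu^6,\qquad h\big((I-\Phi-\mathcal D)|_{\mathcal E\otimes\mathcal E}\big)=o(1).
\end{equation}

It remains to estimate $\langle\mathcal B\rangle_{U\otimes V}$. Since $x_*\in\mathcal S$, it suffices to consider unit vectors $U,V\in\mathcal S$. Put $U'=P_{\mathcal E}U$ and $V'=P_{\mathcal E}V$, and write
\[
U\otimes V=U'\otimes V'+U'\otimes(V-V')+(U-U')\otimes V .
\]
The projections on target registers commute with $I\boxtimes M$. So by Lemma \ref{damp}, the form $I\boxtimes M$ is at most $\exp(-\Omega(\nu^{0.01}))$ on each of the last two terms. By Lemma \ref{sep}(3) and (\ref{two}), on every product vector the form $\Phi\boxtimes M$ is at most $\nu^6$ times the form $I\boxtimes M$. Both forms are positive semidefinite. By the Cauchy--Schwarz inequality, the last two terms may be dropped with an error $o(1)$.

The second bound in (\ref{two}), again with Lemma \ref{sep}(3), now gives
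\[
\langle\mathcal B\rangle_{U\otimes V}=\langle\mathcal D\boxtimes M\rangle_{U'\otimes V'}+o(1)
=\sum_{s:\,x^s\in\mathcal E}\langle M\rangle_{U^s\otimes V^s}+o(1).
\]
Here $U^s,V^s\in\mathcal H_2$ are the contractions of $U,V$ with the target basis vector $x^s$. For $s\ne0$, Lemma \ref{spread} gives $\|U^s\|^2\le2^{1-\ell}$, so these terms sum to at most $2^{1-\ell}$.

For $s=0$, let $\bar x$ be the test part of $x_*$. The same lemma gives
\[
U^0\otimes V^0=\langle x_*,U\rangle\langle x_*,V\rangle\,\bar x\otimes\bar x+Y,\qquad Y\perp\bar x\otimes\bar x,\qquad\|Y\|^2\le2^{2-\ell}.
\]
Since $M$ fixes $\bar x\otimes\bar x$, this term differs from $\langle[W]\rangle_{U\otimes V}$ by at most $2^{2-\ell}$. The total error is at most $6\cdot2^{-\ell}+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Let $\varepsilon>0$ be small in terms of $T,K,J,\kappa$, and choose $\ell\ge201$ with $2^{3-\ell}\le\varepsilon$. Given a formula, apply Lemma \ref{iso} and construct $\mathcal B$ by (\ref{B}), abandoning the trial if no word is light. If the formula is satisfiable, then with probability at least $2^{-7\eta\nu}$ the conclusions of Lemma \ref{iso} and Theorem \ref{th:spike} both hold. We first work on this event.

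\emph{The quadratic form.} Let $n=TN$ and $X_0=I_T\otimes W$. For $X\in\R^{n\times n}$, let $Y$ be the sum of its $T$ diagonal blocks of size $N$, divided by $\sqrt T$. Then $\|Y\|_F\le\|X\|_F$ and $\|Y\|_*\le\|X\|_*$. Put
\[
Q_0(X)=\|X\|_F^2-\langle\mathcal B\rangle_Y,\qquad p=\frac{\langle X,X_0\rangle}{\sqrt T}=\langle Y,W\rangle,\qquad q=\frac{\tr X}{\sqrt T}.
\]
The form $Q_0$ is positive semidefinite and vanishes at $X_0$. By Lemma \ref{sep}(2),
\begin{equation}\label{approx}
\big|Q_0(X)-\|X\|_F^2+p^2\big|\le2\varepsilon\rank(X)\|X\|_F^2 .
\end{equation}
Set $\mu=\sqrt{K/T}$, $\theta=\sqrt{J/T}\ge1$ and $r=\mu+\theta$, so that $\kappa^*=1+r^2$. With $c_1=1+r\theta$ and $c_2=r/\mu$, consider
\[
Q^\circ(X)=c_1(\|X\|_F^2-p^2)+c_2q^2 .
\]
If $\rank(X)\le K$, then $q^2\le\mu^2\|X\|_F^2$, and so $Q^\circ(X)\le\kappa^*\|X\|_F^2$.

Suppose now that $\rank(X)\le T+J$. The matrix $c_1X_0-I$ has $T$ singular values equal to $r\theta\ge1$, and the others equal $1$. Von Neumann's trace inequality gives $|c_1p-q|\le\theta\sqrt{1+r^2}\,\|X\|_F$. By the Cauchy--Schwarz inequality,
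\[
c_1^2p^2\le\Big(\frac\mu r+\frac{\theta(1+r^2)}r\Big)\big(c_2q^2+r\theta\|X\|_F^2\big)=c_1\big(c_2q^2+r\theta\|X\|_F^2\big).
\]
This says that $Q^\circ(X)\ge\|X\|_F^2$.

By (\ref{approx}), for small $\varepsilon$ we can choose positive rationals $c_1',c_2'$ near $c_1,c_2$ with the following property. On matrices of unit Frobenius norm, the form $Q=c_1'Q_0+c_2'q^2$ exceeds $1$ at rank at most $T+J$ and is below $\kappa$ at rank at most $K$, in both cases by a fixed margin.

\emph{The measurements.} A rational positive semidefinite form can be written in polynomial time as a sum of squares of rational linear forms. Indeed, take an $LDL^\top$ factorization, write each positive pivot as $u/v=uv/v^2$, and expand $uv$ in binary. Every power of two is a sum of at most two squares.

Do this separately for $c_1'Q_0$ and $c_2'q^2$. We obtain a rational map $\A_0$ with $\|\A_0(X)\|_2^2=Q(X)$. The first group of linear forms vanishes at $X_0$. The second consists of multiples of the trace, and $\tr X_0=T$. So $b_0=\A_0(X_0)$ is known without knowing $z^*$.

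To reduce the number of measurements, let $G$ have $d$ rows and independent entries $\pm d^{-1/2}$, where $d$ is a perfect square. Put $\A=G\A_0$ and $b=Gb_0$. For fixed real unit vectors, Bernstein's inequality bounds
\[
\big|\langle\A_0(uv^\top),(G^\top G-I)\A_0(u'v'^\top)\rangle\big|
\]
by a prescribed constant $\varepsilon'$, except with probability $2e^{-\Omega(d)}$. Take a union bound over a $1/8$-net of size $17^n$ for each of the four vectors. For a suitable $d=O(n)$, with probability at least $1/2$,
\[
\big|\|\A(X)\|_2^2-Q(X)\big|\le2\varepsilon'\|X\|_*^2\qquad\text{for all }X .
\]
For small $\varepsilon'$, the margin gives $\alpha_{T+J}\ge1$ and $\beta_K\le\kappa$.

\emph{Decoding.} Suppose that $\|\widehat X-X_0\|_F\le\frac13\|X_0\|_F$. Let $\Pi_{i,Z}$ project the first register of block $i$ onto $x_Z$. Then
\[
\|\Pi_{i,Z}X_0\Pi_{i,Z}\|_F=\langle x_Z,x_{Z_i^*}\rangle^2\|X_0\|_F .
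\]
Hence $\|\Pi_{i,Z}\widehat X\Pi_{i,Z}\|_F/\|X_0\|_F$ is at least $2/3$ for $Z=Z_i^*$, and at most $7/12$ otherwise. This determines $z^*$.

\emph{Running time.} Suppose that the algorithm in the theorem exists. A trial constructs $(\A,b)$, runs the algorithm within its time bound, decodes an assignment, and counts the clauses it violates. It takes time $N^{C_4}\le2^{C_4\eta\nu}$, where $C_4$ does not depend on $\eta$. Perform $2^{8\eta\nu}$ trials, and accept if some assignment violates at most $\epsilon_0\nu/2$ clauses. Satisfiable formulas are accepted with probability tending to $1$. The other formulas in Definition 1 are never accepted. For $(C_4+8)\eta<c_0$, this contradicts randomized Gap-ETH.
\end{proof}

\section{Numerical values of the thresholds}\label{s5}

For $K=3T$, the condition in \cite{CPL} bounds $(1+\delta_{3T})/(1-\delta_{5T})$ by $1.5$. Under randomized Gap-ETH, the threshold for $\beta_{3T}/\alpha_{5T}$ is $8+4\sqrt3\approx14.93$, for every fixed $T$.

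Table \ref{tab} concerns the single constant $\delta_s$. Expressed through $(1+\delta)/(1-\delta)$, its two bounds differ by exactly $1$ for every $s\ge2T$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & $s=2T$ & $s=3T$ & $s=5T$\\ \hline
(NAMRM) is exact if $\delta_s$ is at most \cite{CZ} & $0.7071$ & $0.8164$ & $0.8944$\\ \hline
Recovery is hard under the promise that $\delta_s$ is at most & $0.7446$ & $0.8320$ & $0.8998$\\ \hline
\end{tabular}
\caption{Bounds for every fixed rank $T\ge1$. The second row assumes randomized Gap-ETH.}\label{tab}
\end{table}

\section{Conclusions}\label{s6}

Assuming randomized Gap-ETH, we have determined the threshold of $\beta_K/\alpha_{T+J}$ for polynomial-time recovery, for all fixed $T$, $K$ and $J\ge\max(T,K)$. The nuclear norm attains it. Above the threshold, the global minimizer of the fraction function is still correct when $a\sigma_T(X_0)$ is large enough. Under the hypothesis, however, neither a DC algorithm nor any other method can find that minimizer in polynomial time on all instances. Two questions remain open here: the exact threshold for the single constant $\delta_s$, between the bounds of Table \ref{tab}, and whether the hypothesis can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

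\end{document}
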